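# Closed-Form Counterfactual Bounds: A Graphical Criterion, Stability and Applications

Claude

*Autonomous unpublished manuscript*

## Abstract

Tight bounds on counterfactual probabilities can be derived symbolically when all variables take few values, but the derivation must be repeated, at exponential cost, whenever a measurement is refined. We determine exactly when a single formula serves for all domains. For randomized trials with a fixed number of arms and unrestricted confounding, this happens if and only if the causal diagram has no *crossed pair*: two finely measured variables, each of which the randomization can reach without passing through a parent of the other. Without such a pair, every counterfactual probability and mean has closed-form tight bounds, the bounds are uniformly stable under perturbation of the data, and one formula expresses all testable implications. With such a pair, each of these properties fails, and every valid formula is nearly vacuous on some data that identify the answer. We apply the results to (1) trials in which compliance varies over time, for which we give explicit bounds, and (2) liability for two products.

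## 1 INTRODUCTION

A symbolic bound is a formula that turns observed probabilities into a limit on an unobserved one. A familiar instance, for a trial with assignment $Z$, treatment $D$ and outcome $Y$, is

$$P(Y^*\in Y^+\mid \hat d^*)\ \ge\ \sum_{y\in Y^+}\max_z P(d,y\mid z).$$

This formula reads the same whether $Y$ has two values or a million, but it is not tight. [Balke and Pearl, 1994] obtained tight formulas for binary variables by solving a linear program symbolically, a procedure they proposed for small problems. [Sachs et al., 2023] extended the procedure to a class of diagrams, and [Bellot, 2026] studied when the underlying program is linear. Its output is tied to the chosen domains. Indeed, [Boushehrian et al., 2026] showed that the number of linear terms grows exponentially with the number of outcome values.

Counting terms does not settle whether a formula exists, since the sum of maxima above also expands into exponentially many terms. We ask when a bound can be both tight and independent of the domains in form.

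Suppose that a randomly mailed voucher may change a person's use of an antacid and of a sleeping pill. The antacid affects only a stomach reading, and the pill only a sleep reading. A person who changes one drug and not the other keeps one of the two readings. To explain the data, we must therefore match records across the arms, sometimes on one reading and sometimes on the other. One match can force a second, and the second a third, so that the fate of a record is decided arbitrarily far away. We will prove that no fixed formula can follow such a chain, and that this is the only obstacle in any trial diagram.

Section 2 defines queries and closed forms. Section 3.1 states the criterion, Sections 3.2–3.4 prove it sufficient, and Section 3.5 proves it necessary. Section 4 treats time-varying compliance, and Section 5 treats liability.

## 2 NOTATION

A *trial diagram* is a directed acyclic graph whose nodes are *instruments* and *responses*. The instruments are randomized roots, and each of their joint values $z$ is an *arm*. Each response $X$ is a function of its parents $\mathrm{pa}(X)$ and of a latent variable, which is independent of the instruments and may affect all responses. A *functional model* is thus an arbitrary joint distribution over response functions.

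The instruments, and the responses declared *fixed*, have prescribed finite domains with at least two values. The other responses are *open*: their finite domains vary from one study to another. This declaration is part of the diagram. A *record* $v$ lists the values of all responses. The *data* $p$ consist of one distribution $p(v\mid z)$ for each arm, and are *compatible* if some functional model produces them.

A query divides each open domain into a fixed number of labelled *cells*, such as "harmed" and "unharmed". A cell declared to have exactly one element is a *named value*. All values of instruments and fixed responses are named. Each open value $x$ also has a *score* $s(x)\in[-1,1]$.

A query refers to a finite list of *worlds*. Each world sets all instruments. It may also force some responses, either to a named value or to the value the response takes in an earlier world. The list includes all the arms, which force no response. A unit determines a *table* $t$, whose entry $t_{\omega X}$ is the value of $X$ in world $\omega$. Replacing each entry by its cell gives the *pattern* $[t]$. A *query* is the expectation of

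$$\phi(t)=\kappa_0([t])+\sum_{\omega}\sum_{X\text{ open}}\kappa_{\omega X}([t])\,s(t_{\omega X}),\qquad(1)$$

where the $\kappa$'s are fixed real functions. In a *probability query* only $\kappa_0$ is present, and we take all scores to be zero.

Queries include average causal effects, natural direct effects and joint probabilities across worlds. An individual's counterfactual probability $P(c^*\mid\hat a^*,z,o)$ is a probability query divided by the observed number $p(o\mid z)$. We write $L(p)$ for the tight lower bound. Upper bounds follow by negating $\phi$.

A *closed form* is a finite expression built from:

- constants, entries $p(v\mid z)$, scores, and tests of equality and cell membership, with dummy variables in place of open values;
- arithmetic, comparisons and case distinctions, with $\pm\infty$ allowed;
- sums, maxima and minima of a dummy variable over an open domain.

The same expression must serve for all open domains, cell partitions, scores and data.

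## 3 CLOSED-FORM BOUNDS ON COUNTERFACTUALS

### 3.1 THE GRAPHICAL CRITERION

Two open variables $B$ and $E$ are *crossed* if some directed path from an instrument to $B$ contains no parent of $E$, and some directed path from an instrument to $E$ contains no parent of $B$. Paths include their end nodes.

**Theorem 1.** *For every trial diagram, the following are equivalent.*

*(a) No two open variables are crossed.*

*(b) For every query, $L(p)$ has a closed form on compatible data.*

*(c) For every probability query there is a finite set $\Gamma\subset\mathbf R$ such that, for all domains, $L$ is a maximum of linear functions of $p$ with coefficients in $\Gamma$.*

*(d) For every query there is a constant $K$ such that $|L(p)-L(p')|\le K\|p-p'\|_1$ for all domains, cells, scores and compatible $p,p'$.*

*(e) Some closed form vanishes exactly on the compatible data.*

*If (a) fails, there is a two-world counterfactual probability with the following property. For every $\varepsilon>0$, every valid closed-form upper bound on it exceeds $1-\varepsilon$ on some data that identify it as $0$.*

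Condition (a) is checked by one graph search per open variable. It recalls the chain condition for functional dependencies of [Livshits and Kimelfeld, 2017], which governs a different problem.

Let $\mathrm{sc}(E)$ be the set of nodes *screened* by the parents of $E$, that is, the nodes $W$ such that every directed path from an instrument to $W$ meets $\mathrm{pa}(E)$. It contains $E$. A member of $\mathrm{sc}(E)\setminus\mathrm{pa}(E)$ is a response whose parents all lie in $\mathrm{sc}(E)$. Hence, by induction along the graph, if a unit's rows for two arms agree on $\mathrm{pa}(E)$, they agree on $\mathrm{sc}(E)$.

**Lemma 1.** *Under (a), the open variables can be ordered $X_1,\dots,X_H$ so that $X_1,\dots,X_h\in\mathrm{sc}(X_h)$ for every $h$.*

*Proof.* Write $E\prec B$ when $B\notin\mathrm{sc}(E)$. It suffices to show that $\prec$ is acyclic and to take a topological order. There are no loops, and (a) excludes cycles of length two.

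Take a shortest cycle. Since the diagram is acyclic, the cycle has a step $E\prec B$ with $E\notin\mathrm{pa}(B)$. By (a), $E\in\mathrm{sc}(B)$. Hence $\mathrm{pa}(E)\subseteq\mathrm{sc}(B)$, and so $\mathrm{sc}(E)\subseteq\mathrm{sc}(B)$. The next step $B\prec W$ therefore gives $E\prec W$, which shortens the cycle. ∎

Through Section 3.4 we assume (a) and use this order. We also assume $H\ge1$, since otherwise the linear program has fixed size and (b)–(e) follow from duality.

### 3.2 FUNCTIONAL EXPRESSION

Call a table *consistent* if its forced entries have their prescribed values, and two unforced entries of a column are equal whenever their parent entries are equal. These are exactly the tables produced by response functions, because each function can be read off the table and completed arbitrarily.

So $L(p)$ is the least expectation of $\phi$ over distributions on consistent tables in which the record $t_z$ of each arm has distribution $p(\cdot\mid z)$. A similar reduction appears in [Shridharan and Iyengar, 2023]. Linear programming duality gives

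$$L(p)=\max_\alpha\ \sum_{z,v}\alpha_z(v)\,p(v\mid z),\qquad(2)$$

subject to

$$\sum_z\alpha_z(t_z)-\phi(t)\le0\quad\text{for every consistent }t.\qquad(3)$$

We sort these constraints into finitely many families. Given a consistent $t$, divide the column of $X_h$ into *slots*:

1. Group the unforced entries by their parent values.
2. Merge groups that contain arms whose rows agree on $X_1,\dots,X_h$.
3. Give each entry forced to a named value its own slot, and put each copied entry in the slot of its source.

The table $t$ is constant on each slot. *Mark* each pair of slots in a column to which $t$ gives different values. The pattern, slots and marks form the *template* of $t$. A table *fits* the template if it has this pattern, is constant on slots, and gives different values to marked pairs.

**Lemma 2.** *A table that fits a template is consistent. Two arms share a slot in column $X_h$ exactly when their rows in the defining table $t$ agree on $X_1,\dots,X_h$.*

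*Proof.* Let $t'$ fit the template. The pattern and step 3 make its forced entries correct. Entries of a column that differ in $t$ also differ in $t'$. So two unforced entries with equal parents in $t'$ have equal parents in $t$. They share a slot and are equal in $t'$.

By Lemma 1, arms grouped together in step 1 already agree on $X_1,\dots,X_h$. After step 2, the arms of a slot therefore form exactly one class of this equivalence relation. Step 3 adds no arms. ∎

The set of templates, collected over all domains, is finite. For any domains, the consistent tables are exactly those fitting some template. From now on, *bounded* means bounded in terms of the diagram and query alone.

By Lemma 2, the slots of a template can be arranged in a tree. Add an artificial root. A slot of column $X_h$ that contains arms is a child of the slot of column $X_{h-1}$ containing those arms, or of the root if $h=1$. A slot containing no arm is called *free*, and is a leaf attached to the root.

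Values also form a tree. Its *nodes* are the sequences $u=(x_1,\dots,x_h)$, $0\le h\le H$, together with one extra leaf at the root for every open value. We write $u^-$ for the parent of $u$. When a template is filled in, a slot containing arms *sits* at the sequence of values on its path from the root. A free slot sits at the extra leaf for its value, and the root sits at the root.

The left side of (3) is then a sum of weights $g_a(u)$, one for each slot $a$ sitting at $u$. The root has weight $-\kappa_0$. Any other slot has minus the score terms of its entries in (1). A slot of column $X_H$ receives in addition $\alpha_z(t_z)$ for each of its arms. The record $t_z$ is determined by $u$ and the pattern.

### 3.3 SEPARATING THE CONSTRAINTS

Only the marks link different branches of a template. The next lemma replaces them by bans on a bounded list of values. Its search-tree argument is the method of representative families [Monien, 1985].

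Consider at most $q$ slots divided into groups, with some pairs from different groups marked. Group $i$ has a finite set $T_i$ of permitted fillings, with weights $w_i$. Let $\Lambda=(\lambda_1,\dots,\lambda_N)$ be a list of values and $F$ a set of pairs $(b,l)$, where $b$ is a slot and $l\le N$. A filling *avoids* $F$ if it never gives $b$ the value $\lambda_l$ for $(b,l)\in F$. Call $F$ *separating* if, for every marked pair $\{b,b'\}$ and every $l$, it contains $(b,l)$ or $(b',l)$. An empty maximum is $-\infty$.

**Lemma 3.** *There is an $N$, depending only on $q$, such that*

$$\max_{\substack{t_i\in T_i\\ \text{marks respected}}}\sum_i w_i(t_i)=\min_{\Lambda}\ \max_{F\text{ separating}}\ \sum_i\ \max_{\substack{t_i\in T_i\\ \text{avoiding }F}}w_i(t_i).\qquad(4)$$

*Proof.* If a joint filling respects the marks, the set of all pairs it avoids is separating. This proves "$\le$" for every $\Lambda$.

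For the converse, build a search tree for each group. Every vertex carries a set of banned (slot, value) pairs, empty at the top. At each vertex, *select* a heaviest filling that obeys the bans, if there is one. If the depth is less than $q^2$, create one child for each slot of the group, adding a ban on the selected value of that slot. Let $\Lambda$ list all values in all selected fillings, padded to a length $N$ that depends only on $q$.

Suppose $t_i$ obeys a set $J$ of at most $q^2$ bans. Then some selected filling obeys $J$ and weighs at least $w_i(t_i)$. To find it, descend the search tree, always banning a pair of $J$ that the current selection violates. Since $t_i$ remains eligible, every selection met is at least as heavy as $t_i$. The descent stops within $q^2$ steps.

Now let $F$ be separating and let each $t_i$ avoid $F$. No marked pair shares a value *in* $\Lambda$. Process the groups in turn. For group $i$, ban from each slot the listed values currently held by its marked partners. The filling $t_i$ obeys these bans, so we may replace it by a selected filling that obeys them and is no lighter. Still no marked pair shares a listed value. At the end all values are listed, so all marks are respected. ∎

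We apply the lemma at every node of the value tree. A *state* of depth 0 is a template, and its slot is the root. Suppose $j$ is a state with slot $a$, the set $F$ is separating for the groups formed by the subtrees below $a$, and $b$ is a child of $a$. Then $(j,F,b)$ is a state one level deeper, with slot $b$. The number of states is bounded.

Attach a list $\Lambda_j(u)$ to each state $j$ and node $u$ of equal depth. Each set $F$ recorded in $j$ is read with the list of the state at which it was chosen, taken at the corresponding ancestor of $u$. In this way $j$ bans certain values from certain slots. Call $j$ *active* at $u$ if its slot can sit at $u$, and the last value of $u$ lies in the slot's cell and is not banned from it. States of depth 0 are active at the root.

Introduce real unknowns $\beta$. For each state $j$ active at $u$, with slot $a$, and each separating $F$, impose

$$g_a(u)+\sum_{b\text{ child of }a}\beta_{(j,F,b)}(u)\ \le\ \beta_j(u^-).\qquad(5)$$

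The right side is read as $0$ at the root. If $a$ has no children, then $F=\emptyset$ and the sum is empty.

**Lemma 4.** *A vector $\alpha$ satisfies (3) if and only if (5) is solvable for some choice of lists.*

*Proof.* Let $W_j(u^-)$ be the greatest weight of a filling of the subtree at $a$ that continues $u^-$ and respects its cells, its internal marks and the bans of $j$. At depth 0 this is the greatest weight of a table fitting the template. Thus (3) says that $W_j\le0$ at depth 0.

A slot and its descendants lie in different columns, so they are never marked together. Lemma 3 therefore gives

$$W_j(u^-)\le\max_{u,F}\Big\{g_a(u)+\sum_bW_{(j,F,b)}(u)\Big\},$$

where $u$ ranges over the children of $u^-$ at which $j$ is active (at depth 0, $u$ is the root). This holds for all lists. By induction from the leaves, any solution of (5) has $\beta\ge W$, and (3) follows.

Conversely, let $\alpha$ satisfy (3). Choose the lists from the root downward so that each attains the minimum in (4). The display is then an equality, so $\beta=W$ solves (5), possibly with some values $-\infty$. An inequality with $-\infty$ on the right also has such a term on the left. We may therefore replace these values by sufficiently negative real numbers, one level at a time from the root downward. ∎

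### 3.4 OPTIMIZATION

For given lists, (5) is a linear system. Assign the unknowns $\beta_{\cdot}(u)$ to node $u$, and assign $\alpha_z(v)$ to the node formed by the open values of $v$. Each node has boundedly many unknowns. Each inequality has coefficients $0,\pm1$ and involves only a node and its parent.

Bounds like the following are known for tree-structured integer programs [Eisenbrand et al., 2019; Brand et al., 2021]. We include a proof.

**Lemma 5.** *Let each node of a tree of height $H$ carry at most $Q$ unknowns. Consider linear forms, each involving only unknowns on one path from the root. Every minimal linearly dependent family of such forms has at most $\gamma=(Q+1)^{H+1}$ members.*

*Proof.* We use induction, starting from the empty tree ($H=-1$), where every form is zero. The dependencies of a minimal dependent family form a one-dimensional space. Deleting the root's unknowns removes at most $Q$ equations, so the dependencies of the shortened forms have dimension at most $Q+1$.

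This space has a basis of minimal dependencies. Different subtrees share no unknowns, so each basis element involves a single zero form or the forms of a single subtree. It therefore involves at most $(Q+1)^H$ forms. The original dependency involves every member and is a combination of these basis elements. ∎

*Proof that (a) implies (b)–(e).* Let $p$ be compatible. By Lemma 4, there are lists for which maximizing (2) subject to (5) gives $L(p)$. A minimal face of the optimal set is an affine space, defined by making some inequalities equalities. Set enough unknowns to zero to single out one point of it.

Each unknown is now a linear combination of the left sides of these equations. A minimal such combination, together with the unknown itself, is a minimal dependent family. By Lemma 5 it uses fewer than $\gamma$ equations. By Cramer's rule its coefficients are ratios of integers of size at most $\gamma!$. Each right side is a constant, or a constant times a score, with constants from a fixed finite set. Hence every unknown at this optimal point has the form

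$$\rho_0+\rho_1s(y_1)+\dots+\rho_\gamma s(y_\gamma),\qquad(6)$$

where the $y_l$ are open values and the $\rho_l$ lie in a finite set depending only on the diagram and query.

For probability queries this proves (c). In general it bounds an optimal $\alpha$ by a constant $K$. The constraints (3) do not involve $p$, so $L(p)-L(p')\le\alpha\cdot(p-p')\le K\|p-p'\|_1$. By symmetry, (d) follows.

For (b), maximize over all lists and all unknowns of the form (6). Let $\theta_h$ denote the choices at a node of depth $h$. It consists of boundedly many open values and one of boundedly many choices of coefficients. The inequalities at a node involve only the choices there and at its ancestors, and the objective is a sum over leaves. Sibling subtrees can thus be optimized separately:

$$L(p)=\max_{\theta_0}\sum_{x_1}\max_{\theta_1}\cdots\sum_{x_H}\max_{\theta_H}\ \sum_{z,w}\alpha_z(x,w)\,p(x,w\mid z).\qquad(7)$$

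Here $x=(x_1,\dots,x_H)$, and $w$ ranges over the values of the fixed responses. Each maximum is restricted by the boundedly many inequalities (5) at its node, and a violation is given the value $-\infty$. The extra leaves need no unknowns. Their inequalities are conditions on $\theta_0$, tested by a minimum over values. So (7) is a closed form.

For (e), take $\phi=0$ and add the constraints $\alpha_z(v)\le1$, which preserve the tree structure. The maximum in (2) is then finite for all data and has a closed form by the same argument. By Farkas' lemma it is zero exactly when $p$ is compatible. ∎

The same proof accommodates finitely many subjective limits on probabilities of patterns, such as a limit on the proportion of defiers. Each adds one Lagrange multiplier at the root.

### 3.5 CROSSED DIAGRAMS

Let $B$ and $E$ be crossed, and choose shortest paths $\pi_B,\pi_E$ witnessing this. Then $\pi_B$ contains exactly one parent of $B$. It does not contain $E$, since it contains no parent of $E$. The same holds with the roles exchanged.

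For a permutation $\sigma$ of $\{1,\dots,n\}$, we construct a set of records for each arm. Every value of $B$ and $E$ consists of an *index* $i\le n$ and a *tag*, which is its cell. Other open variables are binary, and responses off the paths in use equal $0$. Instruments off those paths are ignored, and nonzero values of an instrument are treated as $1$. In the *principal* arms, the ignored instruments equal $0$ and the others equal $0$ or $1$. A *tile* is a consistent choice of one record for each principal arm.

**Case 1: the paths meet.** Let $W$ be the last node of $\pi_B$ on $\pi_E$. Use the *stem* of $\pi_B$ up to $W$, and the two *tails* after $W$. These three parts are disjoint. Since $W$ is a parent of neither $B$ nor $E$, each of $B,E$ has exactly one parent in these parts, and it lies on its own tail.

Values of $B$ and $E$ have the form $(i,a)$ and $(i,c)$, with binary tags. In a record, the other nodes on the tail to $B$ equal $a$, those on the tail to $E$ equal $c$, and the stem carries the arm. For each $i$, the records have the following pairs $(B,E)$:

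$$\text{arm }0:\quad\big((i,0),(i,0)\big),\quad\big((i,1),(i,1)\big);$$

$$\text{arm }1:\quad\big((i,1),(i,0)\big),\quad\big((\sigma i,0),(i,1)\big).$$

Records from different arms agree in exactly one of $a,c$. Consistency forces them to share their value of $B$ in the first case and of $E$ in the second. Conversely, any such pair is produced by a unit: the first node of each tail is a function of $W$, the other intermediate nodes copy their predecessors, and $B,E$ are functions of their parents on the tails. Color a tile *white* if it shares $B$ and *black* if it shares $E$.

**Case 2: the paths are disjoint.** They begin at different instruments, with values $a$ and $c$, which the intermediate nodes copy. Over the four principal arms, consistency says exactly that $B$ depends only on $a$ and $E$ only on $c$.

Form a square grid on the points $(i,\xi,\eta)$, with tags $\xi,\eta\in\{0,1,2,3\}$. Vertical edges change $\eta$ by one modulo 4. Horizontal edges join $(i,\xi,\eta)$ to $(i,\xi+1,\eta)$ for $\xi<3$, and $(i,3,\eta)$ to $(\sigma i,0,\eta)$. Each cycle of $\sigma$ gives a torus.

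Points with $\xi+\eta$ even are values of $B$, and the others are values of $E$. The records of arm $(a,c)$ are the edges joining a $B$-point with $\eta\equiv a$ to an $E$-point with $\eta\equiv c$ modulo 2. In a tile $(b_0,b_1,e_0,e_1)$, the edges $b_0e_0$ and $b_1e_1$ are horizontal and the other two are vertical. So the tiles are exactly the faces of the grid. Color them as on a chessboard.

In both cases:

- each record lies in exactly one black tile and one white tile;
- the components of tiles linked by shared records correspond to the cycles of $\sigma$;
- the color of a tile is determined by the tags of $B$ in two arms.

By the last property, the probability that a unit is white is a two-world probability query.

Delete the records of a black tile whose values all have index 1, and let $p^\sigma$ be uniform on the remaining records of each arm. A model producing $p^\sigma$ puts weights on the tiles. Scale them so that each remaining record has weight 1, and give the deleted tile weight 1. The two tiles at any record now have total weight 1. In each component, therefore, all black tiles have a common weight $x$ and all white tiles have weight $1-x$.

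In the component of the deleted tile, $x=1$. In any other component, every $x\in[0,1]$ is attained by a model. Deleting a white tile would likewise force $x=0$ in its component.

Let $\sigma$ be the cycle $i\mapsto i+1$ modulo $n$. For a given $m$, let $\sigma_k$ agree with $\sigma$ except that

$$k\mapsto k+m+1,\qquad k+m\mapsto k+1.$$

This detaches the cycle $k+1,\dots,k+m$. Define the window

$$I_\ell(k)=(k-2^\ell,\ k+2^\ell]\ \cup\ (k+m-2^\ell,\ k+m+2^\ell].$$

The next lemma is a case of the locality of logics with aggregates [Hella et al., 2001]. Its proof moves a twist, as in [Cai et al., 1992].

**Lemma 6.** *Suppose the two intervals of $I_\ell(k)$ are disjoint and lie in $\{1,\dots,n\}$. Consider a closed form in which sums and extrema over open domains are nested at most $\ell$ deep. If the indices of its free variables, of named values and of deleted tiles avoid $I_\ell(k)$, it has the same value for $\sigma$ and $\sigma_k$.*

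*Proof.* We use induction on the expression. The two data sets differ only in records involving index $k$ or $k+m$, which settles the atomic expressions. Arithmetic and case distinctions preserve equality.

For a sum or extremum, we compare the terms for each value $y$ of the dummy variable. The windows $I_{\ell-1}(k\pm2^{\ell-1})$ partition $I_\ell(k)$, so the index of $y$ avoids one of them, say $I_{\ell-1}(k')$. Exchange the indices $i$ and $i+m$ for $\min(k,k')<i\le\max(k,k')$. This carries the data of $\sigma_k$ to those of $\sigma_{k'}$ and preserves cells. It moves only indices in $I_{\ell-1}(k')$, so it fixes $y$ and the free variables. The term for $y$ is therefore the same for $\sigma_k$ as for $\sigma_{k'}$. By induction it is the same for $\sigma$. ∎

*Completion of the proof of Theorem 1.* Given $\ell$, take $k=2^\ell+1$ and $m=n-2k$, with $n$ large. Put $p=p^\sigma$ and $p'=p^{\sigma_k}$. Both are compatible. The probability of white is identified as $0$ under $p$, while its tight upper bound under $p'$ is at least $m/n$, which tends to 1.

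By Lemma 6, a closed form of depth $\ell$ has the same value on $p$ and $p'$. This refutes (b) and proves the last assertion of the theorem. Since $\|p-p'\|_1=O(1/n)$, (d) fails for this query, and hence so does (c).

Finally, delete also a white tile whose values all have index $\lfloor n/2\rfloor$. The data become incompatible for $\sigma$ and remain compatible for $\sigma_k$. Lemma 6 then refutes (e). ∎

Zero probabilities are not responsible for these failures. For fixed domains the bounds are continuous and the compatible set is closed. The conclusions therefore survive mixing each data set with a sufficiently small multiple of the uniform distribution.

## 4 APPLICATION TO CLINICAL TRIALS WITH TIME-VARYING COMPLIANCE

For $Z\to D\to Y$, the bounds of [Robins, 1989] and [Manski, 1990] were made tight in the binary case by [Balke and Pearl, 1994]. [Richardson and Robins, 2014] allowed many arms. [Kitagawa, 2021] treated general outcomes with two arms and two treatments, and [Boushehrian et al., 2026] listed the linear terms for finite outcomes in that setting. [Song et al., 2024] described the compatible distributions of potential outcomes for all finite domains, from which bounds follow by linear programming. Testable implications were developed in [Pearl, 1995], [Bonet, 2001] and [Kédagni and Mourifié, 2020].

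Adjacent variables are never crossed, and neither is a baseline covariate. Theorem 1 therefore gives closed-form bounds and tests in this design for any fixed number of arms. It does the same for a chain of mediators, and for sequential trials in which each outcome may depend on all earlier responses.

Exclusion restrictions can destroy the formula. Suppose that binary treatments $D_t$ are children of $Z$, and that open outcomes $Y_t$ have only the parents $D_t$ and $Y_{t-1}$. With two periods there are closed forms. With three, $Y_1$ and $Y_3$ are crossed.

Expression (7) is generally enormous, but for two arms and full histories a short formula is available. Let the record be $(d_1,y_1,\dots,d_T,y_T)$, with arbitrary finite domains of size at least two. Every response has all earlier responses as parents, and $Z\in\{0,1\}$ is a parent of the treatments only. A *policy* $\pi$ chooses each treatment from the preceding history. We seek the probability that $Y_T$ would fall in a nonempty proper subset $Y^+$ of its domain if everyone followed $\pi$.

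For a history $u$, write $p_z(u)$ for its probability in arm $z$, and define

$$f(u)=\begin{cases}\max_zp_z(u)&\text{if }u\text{ is complete},\\ \sum_yf(uy)&\text{if an outcome is next},\\ \max\{p_0(u),\,p_1(u),\,\max_df(ud)\}&\text{if a treatment is next}.\end{cases}$$

Let $R$ be the set of records that follow $\pi$ and end in $Y^+$. Let $M(u)$ be the sum of $\min_zp_z(v)$ over the records $v\in R$ that extend $u$. On histories that follow $\pi$, put $k(u)=M(u)$ if $u$ is complete, and $k(u)=\sum_yk(uy)$ if an outcome is next. If a treatment is next, let $d=\pi(u)$ and put

$$k(u)=\min\Big\{M(u),\ \ f(u)-f(ud)+k(ud),\ \ f(u)-\max_{d'\ne d}f(ud')\Big\}.$$

**Theorem 2.** *The data are compatible if and only if $f(\emptyset)=1$. In that case the tight lower bound is*

$$P(Y_T^*\in Y^+\mid\hat\pi^*)\ \ge\ p_0(R)+p_1(R)-k(\emptyset).\qquad(8)$$

*The tight upper bound is one minus the lower bound for the complement of $Y^+$.*

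*Proof.* Two records are consistent unless their first difference is at an outcome. We use the weighted form of Hall's theorem [Strassen, 1965]. Two measures $p_0,p_1$ of equal mass $\mu$ have a coupling on consistent pairs exactly when $p_0(S_0)+p_1(S_1)\le\mu$ for all sets $S_0,S_1$ with no consistent pair between them.

The largest such sum over records extending $u$ is $f(u)$. A complete record cannot belong to both sets. At an outcome, records in different branches are inconsistent, so the branches add. At a treatment, records in different branches are consistent, so either one set is empty or both lie in one branch. This proves the first claim.

A unit with a record in $R$ must succeed under $\pi$. Any other unit can be made to fail: either one of its records follows $\pi$ and fails, or its last outcome under $\pi$ is unconstrained. Two consistent records in $R$ are identical. The tight lower bound is thus $p_0(R)+p_1(R)$ minus the largest possible mass of identical pairs in $R$.

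Such pairs are described by a measure $\nu\le\min(p_0,p_1)$ on $R$. If $\nu$ has mass $x$, it is feasible exactly when $f_\nu(\emptyset)\le1-x$, where $f_\nu$ is computed from $p_0-\nu$ and $p_1-\nu$. For $u$ following $\pi$ and $0\le x\le M(u)$, let $\psi_u(x)$ be the least value of $x+f_\nu(u)$ over those $\nu$ with mass $x$ below $u$. We claim that

$$\psi_u(x)=f(u)+\max\{0,\,x-k(u)\},\qquad 0\le k(u)\le M(u).$$

For complete $u$ this is immediate. At an outcome, $x$ is divided among the branches, and branch $y$ absorbs $k(uy)$ at no cost, so the claim adds up. At a treatment, all of the mass lies below $ud$, and

$$\begin{aligned}\psi_u(x)&=\max\{p_0(u),\ p_1(u),\ \psi_{ud}(x),\ x+\max_{d'\ne d}f(ud')\}\\&=\max\{f(u),\ x+f(ud)-k(ud),\ x+\max_{d'\ne d}f(ud')\}.\end{aligned}$$

This is the claim on $[0,M(u)]$. Finally, $\psi_\emptyset(x)\le1$ exactly when $x\le k(\emptyset)$. ∎

The bound is computed in one pass over the tree of observed histories. For $T=1$, the test is the instrumental inequality of [Pearl, 1995], and (8) becomes

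$$\max\left\{\begin{array}{c}\sum_{y\in Y^+}\max_zp_z(d,y)\\[3pt] p_0(R)+p_1(R)-1+\max_{d'\ne d}\sum_y\max_zp_z(d',y)\end{array}\right\}.$$

With binary variables, discarding dominated terms leaves the four lower bounds on $P(y_1^*\mid\hat d_1^*)$ in [Balke and Pearl, 1994].

## 5 APPLICATION TO LIABILITY JUDGMENT

In the product-liability case of [Balke and Pearl, 1994], a symbolic bound shows that a plaintiff very probably would have escaped injury had a sample not been mailed. With one product and one injury, Theorem 1 guarantees a tight formula however finely dose and injury are recorded.

Now let the mailing $Z$ promote two products, whose use is recorded by binary variables $A$ and $C$, each with its own outcome:

$$B\leftarrow A\leftarrow Z\rightarrow C\rightarrow E.$$

Take the data $p$ and $p'$ of Case 1. A plaintiff who received the mailing has the named reading $b=(\lfloor n/2\rfloor,0)$, and claims that it would otherwise have been different. Under $p$ every unit is black, so

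$$P(B^*\ne b\mid\hat z_0^*,z_1,b)=1.$$

Under $p'$ the same probability can be $0$. By Lemma 6, any valid closed-form lower bound is at most $0$ on $p$ once $n$ is large. The data prove the claim with certainty, yet the formula gives it no support.

Ordinary treatment effects are affected too. Consider the probability that $B$ would have tag 1 if $A$ were forced to $0$. Every black unit has $A=0$ in one arm, so this probability is $0$ under $p$. Half of the white units have $A=1$ in both arms, so under $p'$ it can be as large as $m/2n$, which tends to $1/2$. The two data sets differ by only $O(1/n)$.

## 6 CONCLUSION

For trials with a fixed number of arms, the existence of tight symbolic bounds is decided by the diagram. One path condition governs closed forms, bounded coefficients, stability and closed-form tests of compatibility. It holds for the usual instrumental design, for mediator chains and for trials with full histories. It fails when two finely measured outcomes are reached through separate channels.

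The general formula is an existence result, and short versions such as (8) take further work. The criterion concerns all queries at once, so a crossed diagram may still admit formulas for particular ones. The impossibility proof concerns formulas that treat the values within a cell symmetrically, as the bound itself does. The instability holds however the bound is computed. Diagrams with several independent latent variables, or with a growing number of arms, lie outside the theorem.
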